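# Host-Independent Limits of Keyless Soft Watermarking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a soft watermark can survive when the host and the encoder are both chosen in its favor. There is no key, the attacker knows the scheme, and all distortions are expected squared errors. Let $r$ be the ratio of the attack budget to the embedding budget. For a real-valued watermark and $r\ge1/2$, we show that the receiver recovers at most a fraction $1/(4r)$ of the watermark variance, for every host and every encoder. A linear Gaussian system attains this limit. Over all watermark laws and dimensions, we determine the optimal fraction exactly. It equals the real-valued limit for $r\le1$, exceeds it for $r>1$, and is asymptotic to $1/(er)$. For white Gaussian watermarks and hosts, with the length and variance of the host free, high dimension likewise helps exactly when $r>1$.

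## 1 Introduction

A robust watermark is a signal that is placed in a host at small perceptual cost and that should remain readable after an attack. When the watermark is a discrete message and a secret key is available, the conflict between embedder and attacker is described by the capacity games of [2,3].

Mıhçak, Akyol, Başar and Langbort [1] introduced the *soft* version of this game. The watermark is analog, the receiver estimates it, and there is no key. They solved the scalar Gaussian game among linear encoders. They also observed [1, Eq. (70)] that their solution recovers at most a fraction $P_E/(4P_A)$ of the watermark variance, where $P_E$ and $P_A$ are the embedding and attack budgets. The host does not appear in this bound. *Is it a feature of linear Gaussian systems, or a law for every host and every encoder?*

There is reason to doubt such a law. Over a fixed noisy channel, nonlinear codes can remove the effect of the host on an analog source altogether [4]. Generic removal attacks are known [5,6], as are limits on robustness to symbol tampering [7], but these concern detection. We know of no earlier sharp limit on estimation that covers all hosts and encoders.

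The answer depends on the dimension of the watermark.

- For a real watermark the bound is a law. An attack based on optimal transport enforces it for every host and encoder (Theorem 1).
- Over all vector watermarks, the sharp law is enforced by a different attack, which repeatedly guesses the host and marks it again. The two laws coincide exactly when $P_A\le P_E$ (Theorem 2).
- For $P_A>P_E$, the bound of [1] is exceeded even by a high-dimensional white Gaussian watermark in a much longer white Gaussian host (Theorem 3).
- For a real Gaussian watermark, the law is asymptotically attained in long, strong Gaussian hosts, where linear embedding recovers almost nothing (Theorem 4).

Several tools are borrowed. Pooling states in pairs appears in the disclosure problem of Rayo and Segal [8]. The distortion estimate for our second attack is Ball's Markov type inequality [9], and random-walk attacks appear in [6]. Our three codes use, respectively, embedding by linear equations as in wet paper codes [10], a discretization of the parallel transport map studied by Terng and Thorbergsson [11], and Furon's Hermite embedding functions [12].

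Sec. 2 formulates the problem. Sec. 3 develops the attacks and the optimal limits and discusses them. Sec. 4 gives numerical values, and Sec. 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. Also, $\|V\|=(\mathbb E|V|^2)^{1/2}$ and $x_\pm=\max(\pm x,0)$. All maps and kernels are Borel.

### 2.2 Problem Definition

The watermark $X\in\mathbb R^d$ and the host $S\in\mathbb R^n$ are independent and square integrable. We normalize $\mathbb EX=0$ and $\|X\|=1$. The encoder produces $U\in\mathbb R^n$ from $(X,S)$. It may use private randomness, which is inessential by Remark 1. The attacker knows the law of $(X,S,U)$, observes $U$, and outputs a possibly random $Y\in\mathbb R^n$. The constraints are
$$\|U-S\|^2\le P_E,\qquad \|Y-U\|^2\le P_A ,$$
where $P_E,P_A>0$ are totals over all coordinates. Put $r=P_A/P_E$.

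As in [1, Eq. (6)], the receiver uses the conditional mean. Its worst-case error is $J=1-G$, where
$$G=\inf_{Y}\big\|\mathbb E[X|Y]\big\|^2$$
is the *recovered fraction*. For $d=n=1$ and Gaussian $X,S$ with $\operatorname{Var}S=\sigma_s^2$, the best linear encoder of [1] recovers
$$G_L(\sigma_s^2)=\max\Big\{\frac{\alpha^2(A-P_A)_+}{A^2}:\ A=\alpha^2+\beta^2\sigma_s^2>0,\ \ \alpha^2+(\beta-1)^2\sigma_s^2\le P_E\Big\}.\tag{1}$$

Write $r=k+p$ with $k$ an integer and $0\le p<1$. Let $\psi_r(\lambda)=(1-p)\lambda^k+p\lambda^{k+1}$. Our two limits are
$$\Gamma_1(r)=\max_{0\le t\le1}(t-rt^2)=\begin{cases}1-r,&r\le 1/2,\\ 1/(4r),&r\ge1/2,\end{cases}\qquad \Gamma(r)=\max_{0\le\lambda\le1}(1-\lambda)\psi_r(\lambda).$$
Substituting $t=1-\lambda$ shows that $\Gamma(r)=\Gamma_1(r)$ for $r\le1$.

## 3 Main Results

Let $m(u)=\mathbb E[X|U=u]$, and let $\nu$ be the law of $U$. A *summary* is a random element $T$ generated from $U$ and fresh randomness. Set
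$$D(T)=\|U-\mathbb E[U|T]\|^2,\qquad R(T)=\|\mathbb E[X|T]\|^2=\|\mathbb E[m(U)|T]\|^2 .$$
Sec. 3.1 constructs attacks from summaries. Sec. 3.2 derives the optimal limits, and Sec. 3.3 treats Gaussian systems.

### 3.1 Two Attacks against Arbitrary Encoders

**Lemma 1.** *Every admissible attack has $D(Y)\le P_A$, and $G=\inf\{R(T):D(T)\le P_A\}$. If $m(U)=\theta\,\Pi U$ for a scalar $\theta$ and a coordinate projection $\Pi$, then $G\ge\theta^2(\|\Pi U\|^2-P_A)$.*

*Proof.* An attack is a summary with $D(Y)\le\|Y-U\|^2$. Conversely, $Y=\mathbb E[U|T]$ has distortion $D(T)$, and $R(Y)\le R(T)$ because $Y$ is a function of $T$. The last claim follows from $\|\mathbb E[\Pi U|T]\|^2\ge\|\Pi U\|^2-D(T)$. □

The first attack merges pairs of signals that carry evidence of opposite sign about $X$.

**Lemma 2 (Pairing attack).** *Let $d=1$ and $G>0$. There are $\theta>0$ and a 1-Lipschitz $f:\mathbb R^n\to\mathbb R$ such that $K=\mathbb E[Xf(U)]$ lies in $[0,\sqrt{P_E}]$ and*
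$$G\le\min\{1,\ \theta K,\ \theta^2\operatorname{Var}f(U)\}-\theta^2P_A.\tag{2}$$

*Proof.* Step 1 (Pairing): The measures $m_+\nu$ and $m_-\nu$ have equal mass because $\mathbb EX=0$. This mass is positive because $G>0$. Their first moments are finite by Cauchy–Schwarz. For two such measures, Kantorovich–Rubinstein duality [13, Thm. 5.10] provides a coupling $\pi$ and a 1-Lipschitz $f$ with
$$f(u)-f(v)=|u-v|\quad\text{for $\pi$-a.e. }(u,v).$$

Define a summary as follows.

- If $m(U)>0$, draw $v$ from $\pi$ given $u=U$, and set $T=(U,v)$.
- If $m(U)<0$, draw $u$ from $\pi$ given $v=U$, and set $T=(u,U)$.
- If $m(U)=0$, set $T=(U,U)$.

Write $a=m(u)$ and $b=-m(v)$. The first two cases contribute $\pi/a$ and $\pi/b$ to the law of $T$. Given $T=(u,v)$ with $u\ne v$, we therefore have $U=u$ with probability $b/(a+b)$. Hence $\mathbb E[m(U)|T]=0$, and
$$\rho:=\mathbb E[m(U)^2|T]=ab,\qquad \delta:=\mathbb E\big[|U-\mathbb E[U|T]|^2\,\big|\,T\big]=\frac{ab\,|u-v|^2}{(a+b)^2}.$$
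Since $f(u)-f(v)=|u-v|$, we also have $\operatorname{Var}(f(U)|T)=\delta$ and $\mathbb E[m(U)f(U)|T]=\sqrt{\rho\delta}$. All these quantities vanish when $u=v$. Averaging gives
$$\mathbb E\rho\le1,\qquad \mathbb E\sqrt{\rho\delta}=K,\qquad \mathbb E\delta\le\operatorname{Var}f(U).\tag{3}$$
Independence of $X$ and $S$ gives $K=\mathbb E[X(f(U)-f(S))]\le\sqrt{P_E}$.

Step 2 (Spending the budget): Since $R(T)=0<G$, Lemma 1 forces $\mathbb E\delta>P_A$. Put $s=\sqrt{\rho/\delta}$, with $s=0$ where $\delta=0$. Taking a quantile of $s$ under the measure $\delta\,d\mathbb P$, choose $\theta>0$ and $w=w(T)\in[0,1]$ such that
$$w=1\text{ on }\{s>\theta\},\qquad w=0\text{ on }\{s<\theta\},\qquad \mathbb E[w\delta]=P_A.$$
Reveal only $T$ with probability $w$, and reveal $(T,U)$ otherwise. This summary has $D=P_A$ and $R=\mathbb E[(1-w)s^2\delta]$. For $j=0,1,2$,
$$R\le\theta^{2-j}\,\mathbb E[(1-w)s^j\delta]\le\theta^{2-j}\,\mathbb E[s^j\delta]-\theta^2P_A .$$
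Together with (3), these three inequalities give (2). □

The second attack works in every dimension.

**Lemma 3 (Resampling attack).** *Every system satisfies $G\le\Gamma(r)$.*

*Proof.* Starting from $Z_0=U$, the attacker draws $Z_1,Z_2,\dots$ by applying the kernels $P_{S|U}$ and $P_{U|S}$ alternately. It takes $N=k+1$ with probability $p$ and $N=k$ otherwise, and uses $T=(N,Z_N)$.

Let $B\phi(s)=\mathbb E[\phi(U)|S=s]$ and $Q=B^*B$, acting coordinatewise on $L^2(\nu)$. Then $0\le Q\le I$, and
$$\langle\phi,(I-Q)\phi\rangle_\nu=\|\phi(U)-\mathbb E[\phi(U)|S]\|^2.\tag{4}$$
The function $\mathbb E[\phi(U)|Z_j]$ is obtained from $\phi$ by $j$ alternating applications of $B$ and $B^*$. Its squared norm is thus $\langle\phi,Q^j\phi\rangle_\nu$. Consequently,
$$\|\mathbb E[\phi(U)|T]\|^2=\langle\phi,\psi_r(Q)\phi\rangle_\nu .$$

Take $\phi(u)=u$. The inequality $1-\psi_r(\lambda)\le r(1-\lambda)$ and (4) give
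$$D(T)\le r\|U-\mathbb E[U|S]\|^2\le rP_E=P_A.$$
Now take $\phi=\psi_r(Q)m$. Since $\mathbb E[X|S]=0$,
$$R(T)=\mathbb E\langle X,\phi(U)\rangle=\mathbb E\big\langle X,\phi(U)-\mathbb E[\phi(U)|S]\big\rangle.$$
By Cauchy–Schwarz, (4) and the spectral theorem,
$$R(T)^2\le\langle m,(I-Q)\psi_r(Q)^2m\rangle_\nu\le\Gamma(r)R(T).$$
Lemma 1 completes the proof. □

### 3.2 Characterization of the Optimal Recovered Fraction

**Theorem 1.** *Let $d=1$.*

(**a**) *For every watermark law, host and encoder, $G\le\Gamma_1(r)$. Equality holds for Gaussian $X$, $S\sim\mathcal N(0,(2P_A-P_E)_+)$ and $U=S+\sqrt{P_E}X$.*

(**b**) *Suppose that $0<\sigma_s^2\le2P_A-P_E$, and that $\operatorname{Var}f(S)\le\sigma_s^2$ for every 1-Lipschitz $f$. Then every encoder has $G\le G_L(\sigma_s^2)$. For Gaussian $X$ and $S\sim\mathcal N(0,\sigma_s^2I_n)$, a linear encoder acting on one coordinate attains this value.*

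*Proof.* We may assume $G>0$ and apply Lemma 2.

(a) With $t=\theta\sqrt{P_E}$, (2) gives $G\le\min(1,t)-rt^2\le\Gamma_1(r)$. The stated system has $m(U)=\sqrt{P_E}\,U/A$, where $A=\|U\|^2=\max(2P_A,P_E)$. Lemma 1 then gives $G\ge P_E(A-P_A)/A^2=\Gamma_1(r)$.

(b) Write $f(U)=KX+f(S)+W$. Then $\mathbb E[XW]=0$ and $\|W\|^2\le P_E-K^2$. Therefore
$$\operatorname{Var}f(U)\le A(K):=K^2+\Big(\sigma_s+\sqrt{P_E-K^2}\Big)^2 .$$
Every pair $(\alpha,A(\alpha))$ with $0\le\alpha\le\sqrt{P_E}$ is feasible in (1). By (2), $A(K)>P_A$.

Suppose first that $A=A(K)\le2P_A$. The bound $\theta^2(A-P_A)$ increases in $\theta$. The bound $\theta K-\theta^2P_A$ decreases for $\theta\ge K/A$. They agree at $\theta=K/A$, so $G\le K^2(A-P_A)/A^2\le G_L$.

Suppose instead that $A(K)>2P_A$. Since $A(\sqrt{P_E})=\sigma_s^2+P_E\le2P_A$, some $\alpha\in(K,\sqrt{P_E}]$ has $A(\alpha)=2P_A$. Then $G\le K^2/(4P_A)\le\alpha^2/(4P_A)\le G_L$.

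The Gaussian host satisfies the hypothesis by the Gaussian Poincaré inequality. The encoder $U_1=\alpha X+\beta S_1$, with the other coordinates unchanged, has $m(U)=\alpha U_1/A$. Lemma 1 shows that it attains (1). □

We next show that Lemma 3 is sharp for every $r$.

**Theorem 2.** *The supremum of $G$ over all dimensions $d,n$, watermark laws, hosts and encoders is $\Gamma(r)$. At an integer $r=k$ it equals $k^k/(k+1)^{k+1}$, and $r\Gamma(r)\to1/e$ as $r\to\infty$.*

*Proof.* By Lemma 3, it suffices to construct systems approaching $\Gamma(r)$.

Step 1 (Construction): Fix a rational $t\in(0,1)$ and integers $M,q\ge2$, and put $\lambda=1-t$. Choose a finite set $\Omega$ with subsets $A_1,\dots,A_M$ that are independent events of probability $t$ under the uniform law. Each has size $L=t|\Omega|$. Let $v_z$, $z\in\mathbb Z_q$, be the unit vertices of a centered regular simplex. Distinct vertices have inner product $-1/(q-1)$.

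Draw independently a uniform index $I\in\{1,\dots,M\}$ and uniform *tags* $\tau_i\in\mathbb Z_q^{A_i}$. For $c\in\Omega$, let $z_c=\sum_{i:\,c\in A_i}\tau_i(c)$. Take an orthonormal vector $e_{i,\tau}$ for each index $i$ and each possible tag $\tau$, and set
$$U=\sqrt{P_E}\sum_{i}e_{i,\tau_i},\qquad S=\sqrt{P_E}\sum_{i\ne I}e_{i,\tau_i},\qquad X=\frac1{\sqrt L}\sum_{c\in A_I}v_{z_c}.$$
Knowing $S$ amounts to knowing $I$ and all tags except $\tau_I$. Given $S$, the symbols $(z_c)_{c\in A_I}$ are therefore independent and uniform. Thus $X$ is independent of $S$, with $\mathbb EX=0$ and $\|X\|=1$. Also $|U-S|^2=P_E$. The conditional law of $U$ given $(X,S)$ is an admissible encoder.

Step 2 (Correlation of two marked signals): The signal $U$ determines the tags and is independent of $I$. Hence
$$m(U)=\frac1{\sqrt L}\sum_{c\in\Omega}w_cv_{z_c},\qquad w_c=\frac{\#\{i:c\in A_i\}}M,\qquad\sum_cw_c=L.$$
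Let $u,u'$ differ in exactly $j$ tags, so that $|u-u'|^2=2jP_E$. Let $C\subseteq\Omega$ be the complement of the union of the corresponding $j$ sets. The symbols $z_c$ of $u$ and $u'$ agree on $C$. By independence, $|C|=\lambda^j|\Omega|$, and $w_c$ has average $t(1-j/M)$ on $C$. Thus
$$\langle m(u),m(u')\rangle\ge\frac1L\sum_{c\in C}w_c^2-\frac L{q-1}\ge t\lambda^j\Big(1-\frac jM\Big)^2-\frac L{q-1}\ge t\lambda^j-\frac2M-\frac L{q-1}.\tag{5}$$
The second step is Jensen's inequality, and the third uses $jt\lambda^j\le1$.

Step 3 (Arbitrary attacks): Given an attack $Y$, let $U'$ be a conditionally independent copy of $U$ given $Y$. Then
$$\|U-U'\|^2=2D(Y),\qquad R(Y)=\mathbb E\langle m(U),m(U')\rangle.$$
The first identity gives $\mathbb Ej\le r$. The function $x\mapsto\psi_x(\lambda)$ is convex and decreasing, and it equals $\lambda^x$ at integers. So $\mathbb E\lambda^j\ge\psi_r(\lambda)$, and (5) yields
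$$G\ge(1-\lambda)\psi_r(\lambda)-\frac2M-\frac L{q-1}.$$
Let $q\to\infty$, then $M\to\infty$, and take the supremum over rational $\lambda$.

For $r=k$ the maximizer is $\lambda=k/(k+1)$. The asymptotic formula follows because $\Gamma$ is nonincreasing. □

### 3.3 Gaussian Watermarks in Gaussian Hosts

The watermark and host in Theorem 2 were designed for the purpose. The transition at $r=1$, however, also occurs in the quadratic-Gaussian model. For $X\sim\mathcal N(0,I_d/d)$, let $G_d^{\mathcal N}(r)$ be the supremum of $G$ over all encoders and all hosts $\mathcal N(0,\sigma_s^2I_n)$, with $n\ge1$ and $\sigma_s\ge0$. By scaling, it depends on the budgets only through $r$.

**Theorem 3.** (**a**) *If $d=1$ or $r\le1$, then $G_d^{\mathcal N}(r)=\Gamma_1(r)$.*

(**b**) *If $r>1$, then*
$$\liminf_{d\to\infty}G_d^{\mathcal N}(r)\ \ge\ \Gamma_{\rm rot}(r):=\max_{0\le b\le\pi/2}\sin^2\!\big(b/\sqrt r\big)\cos^2b\ >\ \Gamma_1(r).$$

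*Proof.* In (a), the upper bound follows from Theorem 1 and Lemma 3. It is attained by $U=S+\sqrt{P_E}X$ with $n=d$ and $d\sigma_s^2=(2P_A-P_E)_+$, exactly as in Theorem 1(a).

For the strict inequality in (b), take $b=\pi/4$ and use $\sin(b/\sqrt r)>\sin(b)/\sqrt r$. For the lower bound, fix $b\in(0,\pi/2)$, put $a=b/\sqrt r$, and rescale so that $P_E=a^2$ and $P_A=b^2$.

Step 1 (Decoder): Let $\mathfrak g$ be the space of skew-symmetric $d\times d$ matrices, with $|\xi|^2=\sum_{i<j}\xi_{ij}^2$. This norm dominates the operator norm and is invariant under orthogonal conjugation. The host is $S=(S_1,\dots,S_N)\in\mathfrak g^N$, white Gaussian with $\sigma_s=N^{1/4}$. Define the unit vector
$$\omega(u)=e^{u_1/\sqrt N}\cdots e^{u_N/\sqrt N}e_1 .$$
On $\mathfrak g$, the exponential is 1-Lipschitz in operator norm. Along the segment from $u$ to $y$, the vector $\omega$ therefore travels a distance of at most $N^{-1/2}\sum_j|y_j-u_j|$. By Cauchy–Schwarz,
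$$\angle(\omega(u),\omega(y))\le|u-y|.\tag{6}$$

Step 2 (Encoder): Write $x\wedge w=xw^\top-wx^\top$. Draw an independent centered white Gaussian $Z\in\mathfrak g$ with $\|Z\|^2=a^2/d$. Set
$$\xi=a\,X\wedge\omega(S)+Z,\qquad O_j=e^{S_1/\sqrt N}\cdots e^{S_j/\sqrt N},\qquad U_j=S_j+\frac{O_{j-1}^{-1}\xi O_{j-1}}{\sqrt N},$$
with $O_0=I$. Let $X_\perp$ be the component of $X$ orthogonal to $\omega(S)$. Then $|X\wedge\omega(S)|=|X_\perp|$, so $\|U-S\|^2=\|\xi\|^2=a^2$.

The product of the matrices $O_{j-1}^{-1}e^{\xi/N}O_j$ telescopes to $e^\xi O_N$. For $A,B\in\mathfrak g$, the Trotter estimate gives $\|e^{A+B}-e^Ae^B\|_{\rm op}\le|A||B|$. Applying it to each factor, we get
$$|\omega(U)-e^\xi\omega(S)|\le|\xi|\,N^{-3/2}\sum_j|S_j|\longrightarrow0\tag{7}$$
in probability as $N\to\infty$ with $d$ fixed.

Put $\gamma_d=\mathbb E\langle X,e^\xi\omega(S)\rangle$, which does not depend on $N$. Omitting $Z$ changes it by at most $a/\sqrt d$. Without $Z$, the matrix $e^\xi$ turns $\omega(S)$ toward $X_\perp$ through the angle $a|X_\perp|$. As $d\to\infty$, we have $|X_\perp|\to1$ and $\langle X,\omega(S)\rangle\to0$ in $L^2$. Hence $\gamma_d\to\sin a$.

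Step 3 (What the attacker knows): Let $\varphi_X,\varphi_S$ be the densities of $X,S$. Let $q(\xi|x,w)$ be the Gaussian density of $a\,x\wedge w+Z$. For fixed $\xi$, the map $s\mapsto u$ is a triangular bijection with unit Jacobian. So $(X,\xi,U)$ has density
$$\varphi=\varphi_X(x)\,q(\xi|x,\omega(s))\,\varphi_S(s).$$
We compare it with
$$\tilde\varphi=\kappa(x,\xi|\omega(u))\,\varphi_S(u),\qquad \kappa(x,\xi|w)=\varphi_X(x)\,q(\xi|x,e^{-\xi}w).$$

Both $q$ and $\kappa$ are invariant under $(x,\xi,w)\mapsto(Ox,O\xi O^\top,Ow)$ for orthogonal $O$. If $F$ is also invariant, then $\int F\kappa\,dx\,d\xi$ does not depend on the unit vector $w$. Averaging over $w$ and substituting $w=e^\xi w'$ shows that this integral equals $\mathbb EF(X,\xi,e^\xi\omega(S))$.

The choices $F=1$ and $F=|x|^2$ show that $\kappa(\cdot|w)$ is a probability density under which $|x|^2$ has mean one. The mean of $x$ is fixed by every $O$ that fixes $w$, so it is a multiple of $w$. The choice $F=\langle x,w\rangle$ identifies it as $\gamma_dw$.

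Next, $|U|^2-|S|^2=2\langle\xi,W\rangle+|\xi|^2$, where $W=N^{-1/2}\sum_jO_{j-1}S_jO_{j-1}^{-1}$. The summands are martingale differences, so $\|W\|^2=\sigma_s^2\dim\mathfrak g$. Since $\sigma_s\to\infty$, it follows that $\varphi_S(U)/\varphi_S(S)\to1$ in probability. The law of $(|X|,|\xi|)$ does not depend on $N$, so (7) shows that the ratio of the two $q$ factors also tends to one. Therefore
$$\eta:=\int|\varphi-\tilde\varphi|=2\,\mathbb E(1-\tilde\varphi/\varphi)_+\longrightarrow0.$$
For any $v(u)$ with $|v|\le1$, the function $\langle x-\gamma_d\omega(u),v(u)\rangle$ integrates to zero against $\tilde\varphi$. Cauchy–Schwarz then gives
$$\big|\mathbb E\langle X-\gamma_d\omega(U),v(U)\rangle\big|\le\int(|x|+1)\,|\varphi-\tilde\varphi|\le\sqrt{2\eta}+\eta.\tag{8}$$

Step 4 (Arbitrary attacks): By (6), the angle $\Theta$ between $\omega(U)$ and $\omega(Y)$ satisfies $\mathbb E\Theta^2\le b^2$. The function $\cos\sqrt x$ is convex and decreasing on $[0,\pi^2]$, so $\mathbb E\cos\Theta\ge\cos b$. Apply (8) with $v(U)=\mathbb E[\omega(Y)|U]$. For $d$ large enough that $\gamma_d>0$,
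$$\sqrt{R(Y)}\ge\mathbb E\langle X,\omega(Y)\rangle\ge\gamma_d\cos b-\sqrt{2\eta}-\eta.$$
This bound is uniform in the attack. Let $N\to\infty$ and then $d\to\infty$. □

The linear system of [1] has $G\to0$ as $\sigma_s\to\infty$ [1, Remark 7]. A long host avoids this collapse.

**Theorem 4.** *Let $X\sim\mathcal N(0,1)$ and $S\sim\mathcal N(0,\sigma_s^2I_n)$ with $\sigma_s>0$. Let $G_n$ be the supremum of $G$ over encoders, with $P_E,P_A$ fixed. For every integer $\ell\ge1$,*
$$\liminf_{n\to\infty}G_n\ge\frac{P_E(A_\ell-P_A)}{A_\ell^2},\qquad A_\ell=P_E+\frac{\sigma_s^2}{\ell}.\tag{9}$$
*Consequently, $\lim_{\sigma_s\to\infty}\liminf_{n\to\infty}G_n=\Gamma_1(r)$.*

*Proof.* Step 1 (Encoder): Put $\lambda=\ell/\sigma_s^2$ and $\mathcal A\phi(s)=s\phi'(s)/\sigma_s^2-\phi''(s)$. The Hermite polynomial of degree $\ell$ in $s/\sigma_s$ satisfies $\mathcal A\phi=\lambda\phi$. Fix $\epsilon>0$. By cutting off, centering and rescaling this polynomial, we obtain a smooth $\phi$ with compactly supported derivative such that
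$$\mathbb E\phi(S_1)=0,\quad\|\phi'(S_1)\|=1,\quad\big|\|\phi(S_1)\|^2-1/\lambda\big|\le\epsilon,\quad\|(\mathcal A\phi-\lambda\phi)(S_1)\|\le\epsilon .$$
Let $\Phi_t$ be the flow of the vector field $\phi'$. Fix $0<\alpha<\sqrt{P_E}$ and set
$$U_i=\Phi_{\alpha X/\sqrt n}(S_i),\qquad F(u)=n^{-1/2}\sum_i\phi(u_i).$$
Taylor's formula and the law of large numbers give
$$\|U-S\|\to\alpha,\qquad\|F(U)-F(S)-\alpha X\|\to0.\tag{10}$$
In particular, the encoder is admissible for large $n$.

Step 2 (Conditional mean): The flow satisfies $\partial_t\Phi_t(s)=\phi'(s)\,\partial_s\Phi_t(s)$. For smooth compactly supported $\chi$, Gaussian integration by parts in $X$ and then in each $S_i$ gives
$$\mathbb E[X\chi(U)]=\frac\alpha{\sqrt n}\sum_i\mathbb E[\mathcal A\phi(S_i)\chi(U)].$$
The variables $(\mathcal A\phi-\lambda\phi)(S_i)$ are independent and centered. Hence $\|m(U)-\alpha\lambda\,\mathbb E[F(S)|U]\|\le\alpha\epsilon$. By (10), $\mathbb E[F(S)|U]=F(U)-\alpha m(U)+o(1)$ in $L^2$. With $A=\alpha^2+1/\lambda$ and $\theta=\alpha/A$, we obtain
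$$\|m(U)-\theta F(U)\|\le\alpha\epsilon+o(1),\qquad\|F(U)\|^2=A+O(\epsilon)+o(1).\tag{11}$$

Step 3 (Arbitrary attacks): Let $\bar F$ be $F$ clipped to $[-n^{1/8},n^{1/8}]$. Since $|F(U)-F(S)|=O(|X|)$, the fourth moments of $F(U)$ are bounded. Thus $\|F(U)-\bar F(U)\|\to0$.

We have $\big\||\nabla F(U)|^2-1\big\|=O(n^{-1/2})$. Outside an event of probability $O(n^{-1/2})$, therefore,
$$|\nabla F(U)|\le1+n^{-1/4}\quad\text{and}\quad|Y-U|\le n^{1/4}.$$
The Hessian of $F$ has operator norm $O(n^{-1/2})$, so these inequalities imply $|F(Y)-F(U)|\le(1+o(1))|Y-U|$. The exceptional event contributes $O(n^{-1/4})$ to $\|\bar F(Y)-\bar F(U)\|^2$. This squared norm is thus at most $P_A+o(1)$, uniformly in the attack. By (11),
$$R(Y)\ge\|m(U)\|^2-\|m(U)-\theta\bar F(Y)\|^2\ge\theta^2(A-P_A)-O(\epsilon)-o(1).$$
Letting $n\to\infty$, $\epsilon\to0$ and $\alpha\to\sqrt{P_E}$ proves (9).

As $\sigma_s\to\infty$, we can choose $\ell$ so that $A_\ell\to\max(2P_A,P_E)$. The right side of (9) then tends to $\Gamma_1(r)$, which is an upper bound by Theorem 1. □

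### 3.4 Discussion

**Remark 1 (Deterministic Encoders)** Append one Gaussian coordinate to the host, and let the encoder round it to a fine grid. Its conditional quantile within the grid cell is uniform and independent of the rounded value. It can therefore replace the encoder's private randomness at an arbitrarily small cost in distortion. Since $\Gamma$ and $\Gamma_{\rm rot}$ are continuous, Theorems 2 and 3 also hold for deterministic encoders.

**Remark 2 (The Scalar Game)** Whether the linear solution is optimal among all encoders was left open in [1, Remark 1]. Theorem 1(b) shows that it is whenever $\sigma_s^2+P_E\le2P_A$. At equality, Theorem 1(a) gives more: no other host, of any law or length, protects a real watermark better.

**Remark 3 (Why Dimension Matters)** Two real conditional means of opposite sign cancel exactly in a suitable mixture. Two vectors usually do not. The code of Theorem 3 keeps $m(U)$ close to a sphere. An attack of amplitude $b$ then reduces the decoder's correlation by at worst the factor $\cos b$, and so has no first-order effect.

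**Remark 4 (Computing the Attacks)** The two attacks use knowledge of the scheme without any limit on computation. The resampling attack needs only about $r$ samples in total from $P_{S|U}$ and $P_{U|S}$, followed by one conditional expectation.

## 4 Numerical Results

Table 1 evaluates the formulas of Sec. 3.

| $r=P_A/P_E$ | Real watermark (exact) | Gaussian, $d\to\infty$ | All watermarks (exact) |
|---|---|---|---|
| $1/2$ | $0.5$ | $0.5$ | $0.5$ |
| $1$ | $0.25$ | $0.25$ | $0.25$ |
| $2$ | $0.125$ | $\ge0.1397$ | $0.1481$ |
| $4$ | $0.0625$ | $\ge0.0740$ | $0.0819$ |
| $9$ | $0.0278$ | $\ge0.0340$ | $0.0387$ |
| Coefficient of $1/r$ as $r\to\infty$ | $1/4$ | $\ge0.3148$ | $1/e\approx0.3679$ |

**Table 1.** Optimal recovered fractions. The last column is also an upper bound for the Gaussian column.

Against strong attacks, the best vector systems recover about 47% more than the best real-valued one. The Gaussian rotation code realizes more than half of this gain.

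## 5 Conclusions

We have determined the best performance that any host and encoder can offer in keyless soft watermarking under expected squared-error constraints. It is $\Gamma_1(r)$ for real watermarks and $\Gamma(r)$ over all vector watermarks. The two limits separate exactly when the attacker's budget exceeds the encoder's, and the same threshold holds for white Gaussian watermarks and hosts.

For a Gaussian vector watermark and $r>1$, we have only bounds, and the exact value remains open. So does the smallest dimension in which such a watermark exceeds $\Gamma_1(r)$.
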